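# Minimax Dynamic Regret without a Diameter Bound for Online Convex Optimization with Long Term Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the regret bounds of Yi et al. (2021) can be freed from the diameter of the decision set. Under their standing assumptions, each loss varies by at most $F$ and has subgradients of norm at most $G$ on a convex subset of $\mathbb R^p$. Consider comparator sequences of path-length at most $P$ that stay within distance $D\ge F/G$ of a given feasible point. Over bounded feasible sets of arbitrary size, the minimax regret is shown to be
$$\Theta\Big(\min\big\{FT,\;G\sqrt{T\rho(\rho+P)}\big\}\Big),\qquad \rho=\min\{D,\;\sqrt p\,F/G\},$$
with absolute constants. The lower bound allows unlimited constraint violation. The upper bound is attained by a deterministic, though inefficient, algorithm that knows neither $D$ nor $P$ and never violates the constraints. Two examples mark further limits. On a half-line, every algorithm has linear static regret. On certain polytopes, a path of length $P$ multiplies the minimax regret by nearly $\sqrt{GP/F}$, even when the static regret already dominates $GP\sqrt T$.

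## 1. Introduction

In online convex optimization, a learner picks $x_t$ from a closed convex set $\mathbb X\subseteq\mathbb R^p$ and is then shown a convex loss $f_t$. Its regret against a comparator sequence $y_{[T]}$, and the path-length of that sequence, are
$$\operatorname{Reg}(x_{[T]},y_{[T]})=\sum_{t=1}^T\big(f_t(x_t)-f_t(y_t)\big),\qquad P_T=\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|.$$
The regret against the best constant sequence is the static regret. On a set of diameter $d$, online gradient descent has regret $\mathcal O(\sqrt T(1+P_T))$ (Zinkevich, 2003). The optimal order is $G\sqrt{Td(d+P_T)}$ (Zhang et al., 2018).

With long term constraints (Mahdavi et al., 2012), comparators lie in $\mathcal X=\{x\in\mathbb X:g(x)\le \mathbf 0\}$. The learner may leave $\mathcal X$ and is charged the cumulative constraint violation $\sum_t\|[g(x_t)]_+\|$. Yi et al. (2021) obtained $\mathcal O(\sqrt{T(1+P_T)})$ regret with $\mathcal O(\sqrt T)$ violation, and Guo et al. (2022) reduced the violation to $\mathcal O(\log T)$. The constants in both regret bounds grow with the diameter.

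The formulation of Yi et al. has an unusual feature. Its standing assumptions bound the *range* of each loss by $F$, but do not bound $\mathbb X$. Their static result (Theorem 1) is stated under these assumptions alone. A diameter bound is added for the dynamic results (Theorems 2 and 3). We ask whether the range can take the place of the diameter, and at what cost.

Two kinds of diameter-free bounds are known. Parameter-free methods replace $d$ by the radius $D_T$ of the comparator sequence, up to logarithms (Jacobsen & Cutkosky, 2022). Without a range bound, a logarithm is unavoidable (Streeter & McMahan, 2012). These bounds say nothing about distant comparators. Continuous exponential weights has regret $\mathcal O(F\sqrt{pT\log T})$ on every compact convex set (see Bubeck, 2011), but this is a static guarantee. For exp-concave losses, Li et al. (2026) study how dynamic regret depends on the dimension, with constants that depend on the diameter.

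**Table 1.** Regret bounds for convex losses.

| Reference | Diameter-free | Regret | Cumulative violation |
|---|---|---|---|
| Zhang et al. (2018) | No | $\mathcal O(G\sqrt{Td(d+P_T)})$ | $0$ |
| Yi et al. (2021) | No | $\mathcal O(\sqrt{T(1+P_T)})$ | $\mathcal O(\sqrt T)$ |
| Guo et al. (2022) | No | $\mathcal O(\sqrt{T(1+P_T)})$ | $\mathcal O(\log T)$ |
| Jacobsen & Cutkosky (2022) | Yes | $\tilde{\mathcal O}(G\sqrt{TD_T(D_T+P_T)})$ | Not considered |
| Exponential weights | Yes | $\mathcal O(F\sqrt{pT\log T})$, static | $0$ |
| Theorem 2 | Yes | $\Omega(\min\{FT,G\sqrt{T\rho(\rho+P_T)}\})$ | Unrestricted |
| Theorem 4 | Yes | $\mathcal O(\min\{FT,G\sqrt{T\rho(\rho+P_T)}\})$ | $0$ |

**Contributions**: We show that a range bound acts, in the worst case, exactly like a diameter bound of $\sqrt pF/G$ (Theorems 2 and 4). Against arbitrarily distant comparators, the minimax regret has order
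$$\min\big\{FT,\;F\sqrt{pT}+p^{1/4}\sqrt{FGP_TT}\big\}.\tag{1}$$
In each fixed dimension, the rate $\sqrt{T(1+P_T)}$ is therefore attainable with zero violation and a constant independent of the diameter. No violation budget improves (1).

We also give two examples. The first shows that the standing assumptions alone do not permit sublinear static regret (Theorem 1). The second shows that dynamic regret can far exceed static regret plus $GP_T\sqrt T$ (Theorem 3). It rules out deriving (1) by a general reduction that adds a gradient-descent correction to a static algorithm.

**Outline**: Section 2 gives the setting, Section 3 the lower bounds and algorithms, and Section 4 the conclusions. All proofs are in the appendices.

**Notations**: We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$, applied componentwise. The norm $\|\cdot\|$ is Euclidean, $\mathbb B(x,r)$ is a closed ball, and $\operatorname{KL}$ is relative entropy. The map $\operatorname{clip}$ projects $\mathbb R$ onto $[-1,1]$. The uniform distribution on a compact convex set is taken within its affine hull.

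## 2. Problem Formulation

### 2.1 Basic Definitions

Fix a known point $x^\circ\in\mathcal X$. The radius of $y_{[T]}\in\mathcal X^T$ is $D_T=\max_t\|y_t-x^\circ\|$. For $D,P\ge0$, define
$$\rho(D)=\min\Big\{\max\Big\{D,\frac FG\Big\},\frac{\sqrt p\,F}{G}\Big\},\qquad \Psi(D,P)=\min\Big\{FT,\;G\sqrt{T\rho(D)(\rho(D)+P)}\Big\}.$$

### 2.2 Problem Formulation

The learner knows $\mathbb X,g,F,G$ and $T$, and sees $f_t$ after choosing $x_t\in\mathbb X$. It may randomize. We keep the three standing assumptions of Yi et al. (2021).

**Assumption 1.** $\mathbb X$ is closed and convex, $f_t$ and the components of $g$ are convex, and $\mathcal X\neq\emptyset$.

**Assumption 2.** $|f_t(x)-f_t(y)|\le F$ and $\|g(x)\|\le F$ for all $x,y\in\mathbb X$.

**Assumption 3.** At each $x\in\mathbb X$ there are subgradients with $\|\partial f_t(x)\|\le G$ and $\|\partial g(x)\|\le G$.

Losses satisfying these assumptions are called *admissible*. Measuring losses in units of $F$ and lengths in units of $F/G$ makes $F=G=1$. We use these units in the algorithms, in Lemma 1 and in all proofs.

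## 3. Main Results

### 3.1 Lower Bounds

No lower bound in this section restricts the learner's constraint violation. We begin with unbounded sets.

**Theorem 1.** *Let $\mathbb X$ and $g$ satisfy Assumptions 1–3. Suppose that $\mathbb X+v\subseteq\mathbb X$ and $\mathbb X-v\not\subseteq\mathbb X$ for some $v$. For every algorithm, there is one admissible sequence $f_1,f_2,\dots$ such that, for every horizon $T$, an optimal static decision exists and the expected static regret is at least $F(T-\sqrt T-1)$.*

*Proof.* See Appendix B. ∎

The hypothesis holds for $\mathbb X=[0,\infty)$. Hence the $\mathcal O(T^{\max\{c,1-c\}})$ regret in Theorem 1 of Yi et al. (2021) needs a further condition. The explicit bound in their appendix is unaffected. It contains the distance from $x_1$ to the optimal static decision, and that distance can grow with $T$.

The next result applies to bounded sets.

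**Theorem 2.** *Let $p,T\ge1$, $D\ge F/G$ and $P\ge0$. There are a compact $\mathbb X\subset\mathbb R^p$ and a function $g$ satisfying Assumptions 1–3, and a point $x^\circ$ with $g(x^\circ)<0$, with the following property. For every algorithm, some admissible losses and some $y_{[T]}\in\mathcal X^T$ with $D_T\le D$ and $P_T\le P$ give*
$$\mathbb E\operatorname{Reg}(x_{[T]},y_{[T]})\ge\Psi(D,P)/23.$$

*Proof.* See Appendix C. ∎

The proof is the usual block argument with random signs (Zhang et al., 2018), applied to a cube. Section 3.3 shows that no other bounded set, and no nonlinear losses, can force a larger order.

The rate $\Psi(D,P)$ is at most $\Psi(D,0)+GP\sqrt T$. One might expect such an inequality on every individual domain, since gradient descent follows a path of length $P$ from a known start at cost $\mathcal O(GP\sqrt T)$. This expectation is false.

**Theorem 3.** *Let $K=2^L\ge8$, let $s\ge K$ be an integer, and let $T\ge2K^3s$ be a multiple of $K$. There are a polytope $\mathbb X$ and an affine $g$ satisfying Assumptions 1–3 such that:*

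*(i) some algorithm with zero violation has static regret at most $13F\sqrt{LsT}$ for all admissible losses;*

*(ii) for every algorithm, some admissible losses and some $y_{[T]}\in\mathcal X^T$ with $P_T\le KL^{3/2}F/G$ give $\mathbb E\operatorname{Reg}(x_{[T]},y_{[T]})\ge F\sqrt{KsT}/15$.*

*Proof.* See Appendix D. ∎

Take $F=G=1$, $P=KL^{3/2}$ and $s\ge K^2L^2$. Then the minimax static regret plus $P\sqrt T$ is at most $14\sqrt{LsT}$. The minimax dynamic regret exceeds this sum by a factor $\Omega(\sqrt P/\log^{5/4}P)$. For $s=K^2L^2$ and $T=2K^3s$, the sum is $\tilde{\mathcal O}(T^{7/10})$, while the dynamic regret is $\tilde\Omega(T^{4/5})$.

### 3.2 The Basic Approach

From now on, $\mathcal X$ is bounded. We first compete for $n$ rounds with sequences that start anywhere and have path-length at most $r$, where $r\ge\sqrt p$ is an integer. The target regret is $\mathcal O(r\sqrt n)$.

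Exponential weights over the starting point of gradient descent misses this target by a factor $\sqrt{\log n}$. To remove that factor, we group the copies of gradient descent in a tree, according to increasingly accurate guesses of the comparator's losses. Each copy is penalized for departing from the guesses of its ancestors.

A *reference path of level $j\ge1$* is a tuple $Y=(W_0,\dots,W_N,\kappa)$ with $N=r2^j$. Its prior $\pi_j$ has three independent parts:

- The starting point $W_0$ is uniform on $\mathcal X$.
- The increments $W_i-W_{i-1}$ are independent with law $\mathcal N(0,4^{-j}r^{-1}I_p)$.
- The rounds are split into $r8^j$ fixed consecutive cells, possibly empty, each of at most $\lceil n/(r8^j)\rceil$ rounds. The clock $\kappa$ is uniform among nondecreasing maps from cells to $\{0,\dots,N\}$.

Write $\kappa(t)$ for the clock value of the cell containing $t$, and $Y_t=W_{\kappa(t)}$. After round $t$, define the clipped surrogate loss and the guess made by $Y$:
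$$\ell_t(x)=\max\{-1,\langle\partial f_t(x_t),x-x_t\rangle\},\qquad m_t(Y)=\operatorname{clip}\langle\partial f_t(x_t),Y_t-x_t\rangle.$$
By convexity and Assumption 2, every $x\in\mathcal X$ satisfies
$$\ell_t(x)\in[-1,1],\qquad f_t(x_t)-f_t(x)\le-\ell_t(x).\tag{2}$$

A node of depth $j$ is a tuple $v=(Y^1,\dots,Y^j)$, where $Y^i$ has level $i$. The root is the empty tuple. Put $m_t^0=0$ and $m^i_t=m_t(Y^i)$. Given rates $\eta_i$, the loss of node $v$ is
$$\ell^v_t=\phi^v_t\circ\ell_t,\qquad \phi^v_t(u)=u+4\sum_{i=1}^j\eta_i\,(u-m_t^{i-1})^2.\tag{3}$$

> **Algorithm 1**
>
> **Input:** horizon $n$ and integer $r\ge\sqrt p$. If $\sqrt n<12r$, play $x^\circ$ throughout.
>
> **Initialize:** Let $J$ be the largest integer with $3^J\le\sqrt n/(4r)$, and let $\eta_j=3^jr/(6\sqrt n)$. Each node $v$ of depth $j<J$ has weights $\mu_1^v=\pi_{j+1}$. Each leaf $v$, of depth $J$, sets $x^v_1$ to the starting point of $Y^J$.
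>
> **For** $t=1,\dots,n$:
>
> 1. From depth $J-1$ up to the root, set $x_t^v=\int x_t^{(v,Y)}\mu_t^v(dY)$. Play the root's point $x_t$ and observe $\partial f_t(x_t)$.
> 2. At each node of depth $j<J$, set
> $$d_t^v(Y)=\ell_t^v\big(x_t^{(v,Y)}\big)-\phi_t^v(m_t^j),\qquad \mu^v_{t+1}(dY)\propto\big(1-\eta_{j+1}d^v_t(Y)\big)\mu_t^v(dY).$$
> 3. At each leaf, take a subgradient step on $\ell_t^v$ with stepsize $r/\sqrt n$, and project onto $\mathcal X\cap\mathbb B(x_1^v,r)$.

**Lemma 1.** *Suppose Assumptions 1–3 hold and $\mathcal X$ is bounded. Algorithm 1 plays in $\mathcal X$. Its regret is at most $400r\sqrt n$ against every sequence in $\mathcal X^n$ of path-length at most $r$.*

*Proof.* See Appendix E. ∎

Several ingredients come from earlier work. Chaining over experts appears in Gaillard & Gerchinovitz (2015). Han et al. (2020) chain with one-sided approximations, and theirs is the closest technique to ours. Step 2 is the Prod update (Cesa-Bianchi et al., 2007), and quadratic corrections to losses are used by Chen et al. (2021), among others. The analysis shrinks the comparator as in Blum & Kalai (1999) and uses Gaussian comparison measures as in Kakade & Ng (2004).

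What we add are the reference paths and the nested penalties (3). The penalties address a difficulty specific to moving comparators: copies of gradient descent with nearby starts need not have nearby losses.

### 3.3 An Improved Approach

We now adapt to the radius and the path-length by expert tracking, following the idea of Zhang et al. (2018). To *aggregate* experts $i=0,\dots,\lfloor\log_2T\rfloor$ over $n$ rounds means to play their weighted average. The weight of expert $i$ is proportional to $2^{-i}\exp(-\Lambda_i/\sqrt n)$, where $\Lambda_i$ is its loss so far in these rounds.

> **Algorithm 2**
>
> 1. For each $k=0,\dots,\lfloor\log_2T\rfloor$, split $[T]$ into $2^k$ consecutive blocks whose lengths differ by at most one.
> 2. On each block, of length $n$, start a fresh expert for each $r=2^i\le T$. If $r\ge\sqrt p$, it runs Algorithm 1. Otherwise it runs projected gradient descent on $\mathcal X\cap\mathbb B(x^\circ,r)$ from $x^\circ$, with stepsize $r/\sqrt n$.
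> 3. Aggregate the experts within each block. This gives one learner for each $k$.
> 4. Aggregate these learners over $[T]$.

**Theorem 4.** *Suppose Assumptions 1–3 hold and $\mathcal X$ is bounded. Algorithm 2 has zero cumulative constraint violation and, simultaneously for all $y_{[T]}\in\mathcal X^T$,*
$$\operatorname{Reg}(x_{[T]},y_{[T]})\le3210\,\Psi(D_T,P_T).$$

*Proof.* See Appendix F. ∎

Theorems 2 and 4 together give the following.

**Corollary 1.** *Let $D\ge F/G$. In the worst case over instances in $\mathbb R^p$ with bounded $\mathcal X$, the minimax regret against sequences with $D_T\le D$ and $P_T\le P$ is $\Theta(\Psi(D,P))$. This holds for every budget on the cumulative constraint violation, including zero.*

For $D\ge\sqrt pF/G$, this is the rate (1). Compared with Theorem 3 of Yi et al. (2021) and with Guo et al. (2022), the diameter is absent, even from logarithms. Compared with Jacobsen & Cutkosky (2022), Assumption 2 removes the logarithms and caps the radius at $\sqrt pF/G$.

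If $\mathcal X$ is unbounded, Algorithm 2 can be run on $\mathcal X\cap\mathbb B(x^\circ,R)$ for any prescribed $R$. The guarantee then covers all comparators in that ball and does not depend on $R$. By Theorem 1, $R=\infty$ is impossible in general.

## 4. Conclusions

We determined, up to absolute constants, the minimax dynamic regret under the standing assumptions of Yi et al. (2021) on bounded sets of arbitrary size. The range of the losses replaces the diameter at the price of a factor $\sqrt p$, and constraint violation does not lower that price. Our upper bound concerns regret only. The algorithm integrates over a continuum of experts and projects onto subsets of $\mathcal X$, so it gives up the computational savings that motivate long term constraints. Attaining the same rate efficiently remains open.

## A. Useful Lemmas

The four lemmas here are standard.

**Lemma 2.** *Let $S$ be a sum of independent symmetric variables with values in $\{-1,0,1\}$. If $V=\mathbb ES^2\ge1$, then $\mathbb E|S|\ge\sqrt V/2$.*

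*Proof.* We have $\mathbb ES^4\le V+3V^2\le4V^2$. Hölder's inequality gives $\mathbb E|S|\ge V^{3/2}/(\mathbb ES^4)^{1/2}$. ∎

**Lemma 3** (Zinkevich, 2003). *Run projected gradient descent for $n$ rounds from $x_1$, with stepsize $\alpha=r/\sqrt n$, on a closed convex subset of $\mathbb B(x_1,r)$ containing $x_1$. Suppose the subgradients have norm at most $2$. Then the regret against any sequence in this set of path-length at most $r$ is at most $5r\sqrt n$.*

*Proof.* The regret in round $t$ is at most $(\|x_t-y_t\|^2-\|x_{t+1}-y_t\|^2)/(2\alpha)+2\alpha$. Also $\|x_{t+1}-y_{t+1}\|^2-\|x_{t+1}-y_t\|^2\le4r\|y_{t+1}-y_t\|$. The total is thus at most $5r^2/(2\alpha)+2\alpha n$. ∎

**Lemma 4.** *Aggregation over $n$ rounds has regret at most $(i+1)\sqrt n$ against expert $i$.*

*Proof.* In each round, the losses are convex and lie in an interval of length one. Exponential weights with rate $\beta$ and prior $w$ then has regret at most $\beta^{-1}\ln(1/w_i)+\beta n/8$ (Cesa-Bianchi & Lugosi, 2006, Chapter 2). Here $\beta=1/\sqrt n$ and $w_i\ge2^{-i-1}$. ∎

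**Lemma 5** (Prod). *Let $\mu_1=\pi$ and $\mu_{t+1}\propto(1-\eta d_t)\mu_t$, where the $d_t$ are measurable and $|\eta d_t|\le1/2$. For every probability measure $Q$,*
$$\sum_t\mathbb E_{\mu_t}d_t\le\mathbb E_Q\sum_t(d_t+\eta d_t^2)+\operatorname{KL}(Q\|\pi)/\eta.$$

*Proof.* Let $A=\ln\mathbb E_\pi\prod_t(1-\eta d_t)$. Then $A=\sum_t\ln(1-\eta\mathbb E_{\mu_t}d_t)\le-\eta\sum_t\mathbb E_{\mu_t}d_t$. By Jensen's inequality, $A\ge\mathbb E_Q\sum_t\ln(1-\eta d_t)-\operatorname{KL}(Q\|\pi)$. Finally, $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$. ∎

## B. Proof of Theorem 1

Choose $x\in\mathbb X$ with $x-v\notin\mathbb X$. By separation, there is a unit vector $a$ with
$$\langle a,x-v\rangle<b:=\inf_{z\in\mathbb X}\langle a,z\rangle.$$
Since $b\le\langle a,x\rangle$, we have $\langle a,v\rangle>0$. For any numbers $R_t\ge1$, the losses
$$f_t(z)=\big[1-(\langle a,z\rangle-b)/R_t\big]_+$$
are admissible.

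Each component of $g(x^\circ+\lambda v)$ is convex and bounded in $\lambda\ge0$, hence nonincreasing. So this ray lies in $\mathcal X$. Far enough along it, $f_1,\dots,f_T$ all vanish. An optimal static decision therefore exists and has zero loss.

Choose the $R_t$ inductively. Once $f_1,\dots,f_{t-1}$ are fixed, so is the law of $x_t$ for each horizon. By dominated convergence, $\mathbb Ef_t(x_t)\to1$ as $R_t\to\infty$. Pick $R_t$ such that $\mathbb Ef_t(x_t)\ge1-2^{-t}$ for the finitely many horizons $T\in[t,t^2]$. For a given $T$, summing over $\sqrt T\le t\le T$ gives an expected loss of at least $T-\sqrt T-1$. ∎

## C. Proof of Theorem 2

Take $\mathbb X=[-\frac12,\frac12]^p$, $g(x)=\|x\|_\infty-\frac14$ and $x^\circ=0$. With $\rho=\rho(D)$, set
$$k=\min\{\lfloor\rho^2\rfloor,T\},\qquad b=\min\{1+\lfloor P/\sqrt k\rfloor,\lfloor T/k\rfloor\},\qquad q=\lfloor T/(bk)\rfloor.$$
Use $b$ consecutive blocks of $kq$ rounds, and zero losses afterwards. In each block, assign $q$ rounds to each coordinate $i\in[k]$. In such a round, $f_t(x)$ is the $i$th coordinate of $x$ times an independent uniform sign. These losses are admissible, and every learner has expected loss zero.

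In each block, the comparator sets each coordinate $i\in[k]$ to $\pm\frac14$, opposite to the sum of its signs. Its other coordinates are zero. Then $D_T\le\sqrt k/4\le D$ and $P_T\le(b-1)\sqrt k/2\le P$. By Lemma 2 and $q\ge T/(2bk)$, the expected regret is at least
$$bk\sqrt q/8\ge\sqrt{bkT}/(8\sqrt2).$$
If $k=T$, then $bk=T$. Otherwise $k\ge\rho^2/2$, and
$$bk\ge\tfrac12\min\{k+P\sqrt k,\,T\}\ge\tfrac14\min\{\rho(\rho+P),\,T\}.$$
In both cases the expected regret is at least $\Psi(D,P)/(16\sqrt2)$. Some fixed choice of signs attains this value. ∎

## D. Proof of Theorem 3

The domain has $K$ sites, each with its own group of coordinates. A bounded loss can be steep in group $k$ only near site $k$. No point is near many sites, but a short path visits them all.

**The sites.** Let $I$ range over the dyadic subintervals of $[K]$ of sizes $1,2,\dots,K/2$, and let the vectors $e_I$ be orthonormal. Define
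$$u_k=L^{-1/2}\sum_{I\ni k}e_I,\qquad w_j=L^{1/2}\sum_{I\ni j}|I|\,e_I,\qquad h_k(w)=K-\langle u_k,w\rangle.$$
The $u_k$ are linearly independent unit vectors. Let $\lambda(j,k)$ be the size of the smallest dyadic interval, possibly $[K]$, containing both $j$ and $k$. Summing a geometric series gives $h_k(w_j)=\lambda(j,k)$. Hence
$$h_k(w_k)=1,\qquad \sum_k\frac1{h_k(w_j)}=1+\sum_{l=1}^L\frac{2^{l-1}}{2^l}=1+\frac L2.$$
Also $\|w_{j+1}-w_j\|^2=\frac{2L}3(\lambda(j,j+1)^2-1)$. For each $l\in[L]$, exactly $K/2^l$ indices $j$ have $\lambda(j,j+1)=2^l$. Therefore
$$\sum_{j<K}\|w_{j+1}-w_j\|\le KL^{3/2}.\tag{4}$$
Project the $w_j$ onto the span of the $u_k$, and identify this span with $\mathbb R^K$. This preserves the values $h_k(w_j)$ and the bound (4). It also makes $w\mapsto h(w)$ an affine bijection.

**The domain.** Let $\nu=Ks$ and $z=(z_1,\dots,z_K)$ with $z_k\in\mathbb R^\nu$. Set
$$\mathbb X=\{(w,z):\|z_k\|_\infty\le2h_k(w)\le4K\ \ \forall k\},\qquad \mathcal X=\operatorname{conv}\{0,w_1,\dots,w_K\}\times[-1,1]^{K\nu}.$$
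By convexity, every point of $\mathcal X$ satisfies
$$1\le h_k\le K,\qquad\sum_k1/h_k\le1+L/2.\tag{5}$$
In particular, $\mathcal X\subset\mathbb X$. Let $g$ consist of affine inequalities defining $\mathcal X$, scaled down to satisfy Assumptions 2 and 3.

**(i)** We work in the coordinates $x=(h,z)$, which preserve convexity and Assumption 2. Let $c\in\mathcal X$ be the point with $z=0$ and all $h_k=K$. The function $\sum_k(\|z_k\|^2/h_k+h_k\ln h_k)$ has Bregman divergence
$$\mathcal D(x',x)=\sum_k\Big(h_k'\Big\|\frac{z_k'}{h_k'}-\frac{z_k}{h_k}\Big\|^2+h_k'\ln\frac{h_k'}{h_k}-h_k'+h_k\Big).$$
By (5) and $\nu\ge K^2$, we have $\mathcal D(y,c)\le M:=\nu(2+L/2)$ on $\mathcal X$.

Run mirror descent from $x_1=c$:
$$x_{t+1}=\arg\min_{x\in\mathcal X}\{\eta\langle\partial f_t(x_t),x\rangle+\mathcal D(x,x_t)\},\qquad \eta=\tfrac16\sqrt{MK/T}\le\tfrac16.$$
The three-point inequality gives, for all $y\in\mathcal X$,
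$$\eta\sum_t\langle\partial f_t(x_t),x_t-y\rangle\le\mathcal D(y,c)+\sum_tE_t,\tag{6}$$
where $E_t=\eta\langle\partial f_t(x_t),x_t-x_{t+1}\rangle-\mathcal D(x_{t+1},x_t)$.

Fix $t$ and write $x_t=(h,z)$. Let $(b_k,a_k)$ be the components of $\partial f_t(x_t)$ along $(h_k,z_k)$. Put
$$\alpha_k=|b_k|+\|a_k\|_1,\qquad \xi_t=\langle\partial f_t(x_t),x_t-c\rangle.$$
From any $\bar x=(\bar h,\bar z)\in\mathcal X$, we can change $\bar h_k$ and every entry of $\bar z_k$ by up to $\bar h_k/3$, for all $k$ at once, without leaving $\mathbb X$. On $\mathbb X$ we have $\langle\partial f_t(x_t),x-x_t\rangle\le1$. It follows that
$$\tfrac13\sum_k\bar h_k\alpha_k\le1+\langle\partial f_t(x_t),x_t-\bar x\rangle.$$
Taking $\bar x=x_t$ and then $\bar x=c$ yields
$$\alpha_k\le h_k\alpha_k\le3,\qquad \sum_kh_k\alpha_k^2\le3\sum_k\alpha_k\le9(1+\xi_t)/K.\tag{7}$$

Now consider the contribution of group $k$ to $E_t$. Drop the index $k$, and use primes for $x_{t+1}$. Let $\zeta=z/h$ and $\zeta'=z'/h'$, so that $z-z'=h'(\zeta-\zeta')+(h-h')\zeta$. Put
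$$q=\eta^2\alpha^2/4,\qquad \theta=q-\eta(b+\langle a,\zeta\rangle).$$
Since $\eta\langle a,\zeta-\zeta'\rangle-\|\zeta-\zeta'\|^2\le q$, the contribution is at most
$$hq+(h'-h)\theta-\big(h'\ln(h'/h)-h'+h\big)\le hq+h(e^\theta-1-\theta).$$
The last step maximizes over $h'>0$. From $\|\zeta\|_\infty\le1$ and $\eta\alpha\le\frac12$, we get $|\theta|\le\frac98\eta\alpha<1$. So the contribution is at most $h(q+\theta^2)\le2\eta^2h\alpha^2$. By (7), $E_t\le18\eta^2(1+\xi_t)/K$.

Apply (6) with $y=c$. As $18\eta/K\le\frac12$ and $1+\xi_t\ge0$, we get $\sum_t\xi_t\le\frac12\sum_t(1+\xi_t)$. Hence $\sum_t(1+\xi_t)\le2T$. For general $y$, (6) now bounds the regret by
$$M/\eta+36\eta T/K=12\sqrt{(2+L/2)sT}\le13\sqrt{LsT}.$$

**(ii)** Split the rounds into $K$ equal phases. In each round of phase $k$, draw independently a uniform sign $\sigma_t$, a uniform index $i_t\in[\nu]$, and $B_t\sim\operatorname{Bernoulli}(1/(2K))$. Set
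$$5f_t(w,z)=h_k(w)/K+B_t\big[3+\sigma_tz_{k,i_t}-2h_k(w)\big]_+.$$
On $\mathbb X$, the two terms lie in $[0,2]$ and $[0,3]$. Since $\|u_k\|=1$, the right side is $4$-Lipschitz in $(w,z)$. Thus $f_t$ is admissible. Every fixed point of $\mathbb X$ satisfies
$$5\,\mathbb Ef_t\ge\frac{h_k}K+\frac{3-2h_k}{2K}=\frac3{2K},$$
and so does the learner's decision, which is independent of $f_t$.

Let $S_{k,i}$ be the sum of $B_t\sigma_t\mathbf 1\{i_t=i\}$ over phase $k$, and let $z^*_{k,i}=-\operatorname{sign}S_{k,i}$. The comparator plays $(w_k,z^*)$ in phase $k$, so its path-length is bounded by (4). Its loss satisfies $5f_t(y_t)=1/K+B_t+B_t\sigma_tz^*_{k,i_t}$, and $\mathbb E[1/K+B_t]=3/(2K)$.

Finally, $\mathbb ES_{k,i}^2=T/(2K^2\nu)\ge1$. By Lemma 2,
$$\mathbb E\operatorname{Reg}\ge\frac15\sum_{k,i}\mathbb E|S_{k,i}|\ge\frac{K\nu}{10}\sqrt{\frac T{2K^2\nu}}\ge\frac{\sqrt{KsT}}{15}.$$
Some fixed realization of the losses attains this value. ∎

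## E. Proof of Lemma 1

If $\sqrt n<12r$, the regret is at most $n\le12r\sqrt n$. So assume $J\ge1$.

The parameters satisfy $\sum_{j=1}^J\eta_j\le\frac1{16}$. Hence each $\phi^v_t$ is convex with derivative in $[0,2]$ on $[-1,1]$. It follows that $\ell_t^v$ is convex on $\mathcal X$, and that a node of depth $j<J$ has
$$|d_t^v(Y)|\le2\big|\ell_t(x_t^{(v,Y)})-m_t^j\big|\le4.\tag{8}$$
A leaf uses the subgradient $(\phi^v_t)'(\ell_t(x))\,\partial f_t(x_t)$ if $\ell_t(x)>-1$, and zero otherwise. Its norm is at most $2$. All updates are Borel measurable, the weights stay positive, and all decisions lie in $\mathcal X$.

Fix the realized run. Expectations below refer only to auxiliary randomness. Let $y_{[n]}$ minimize $\sum_t\ell_t(y_t)$ over the compact set of sequences in $\mathcal X^n$ with path-length at most $r$. By (2), it suffices to show
$$-\sum_t\ell_t(y_t)\le400r\sqrt n.\tag{9}$$

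The following lemma shows that reference paths can guess the losses of this minimizer cheaply.

**Lemma 6.** *For each $j\ge1$, there is a law $Q_j$ on reference paths of level $j$ with*
$$\operatorname{KL}(Q_j\|\pi_j)\le5j2^jr^2,\qquad \mathbb E_{Q_j}\sum_t\big(m_t(Y)-\ell_t(y_t)\big)^2\le20\cdot4^{-j}n.$$
*Under $Q_j$, the starting point is $(1-4^{-j})y_1+4^{-j}U$, with $U$ uniform on $\mathcal X$.*

*Proof.* Put $\varepsilon=2^{-j}$, $\delta=\varepsilon^2$ and $N=r/\varepsilon$. Let $s_t=\sum_{\tau<t}\|y_{\tau+1}-y_\tau\|$. Polygonal interpolation gives a $1$-Lipschitz curve $\gamma:[0,r]\to\mathcal X$ with $\gamma(s_t)=y_t$.

Let $Z_0=0$ and $Z_i=(1-1/r)Z_{i-1}+\omega_i$. Here the $\omega_i\sim\mathcal N(0,\delta r^{-1}I_p)$ are independent of each other and of $U$. By induction, $Z_i$ is centered with covariance at most $\delta I_p$. Define
$$W_i=(1-\delta)\gamma(i\varepsilon)+\delta U+Z_i,\qquad i=0,\dots,N.$$
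On a cell with first round $t$, let the clock equal $\lfloor s_t/\varepsilon\rfloor$. Extend it monotonically to empty cells. Let $Q_j$ be the resulting law.

*Relative entropy.* We apply the chain rule to the three parts.

- The starting point is uniform on a copy of $\mathcal X$, scaled by $\delta$ and contained in $\mathcal X$. It costs at most $p\ln(1/\delta)\le j2^jr^2$.
- Given the past, increment $i$ is Gaussian with the prior's covariance and with mean $(1-\delta)(\gamma(i\varepsilon)-\gamma((i-1)\varepsilon))-Z_{i-1}/r$. This mean has expected squared norm at most $\delta+p\delta/r^2\le2\delta$. Each increment thus costs at most $r$, for a total of $2^jr^2$.
- The clock costs $\ln\binom{r8^j+N}{N}\le N\ln(e(1+4^j))\le3j2^jr$.

The sum is at most $5j2^jr^2$.

*Approximation.* Let $\tilde y_t=(1-\delta)y_t+\delta U$. Call round $t$ bad if $\kappa(t)\ne\lfloor s_t/\varepsilon\rfloor$. At most $N$ cells contain a bad round, and the first round of a cell is never bad. So there are at most $Nn/(r8^j)=\delta n$ bad rounds.

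In any other round, $Y_t-\tilde y_t$ equals $Z_{\kappa(t)}$ plus a fixed vector of norm at most $\varepsilon$. Hence $\mathbb E\langle\partial f_t(x_t),Y_t-\tilde y_t\rangle^2\le2\delta$. By (2), $\ell_t(\tilde y_t)=\operatorname{clip}\langle\partial f_t(x_t),\tilde y_t-x_t\rangle$. Clipping is $1$-Lipschitz, and a bad round contributes at most $4$, so
$$\mathbb E\sum_t\big(m_t(Y)-\ell_t(\tilde y_t)\big)^2\le6\delta n.\tag{10}$$

Next let $e_t=\ell_t(\tilde y_t)-\ell_t(y_t)$. Convexity and (2) give $-2\le e_t\le2\delta$. Expanding $(e_t+2)(e_t-2\delta)\le0$ gives $e_t^2\le4\delta-(2-2\delta)e_t$. For every $U$, the sequence $\tilde y_{[n]}$ lies in $\mathcal X^n$ and has path-length at most $r$. The minimality of $y_{[n]}$ therefore gives $\sum_te_t\ge0$, and so
$$\sum_te_t^2\le4\delta n.\tag{11}$$
Combine (10) and (11) using $(a+b)^2\le2a^2+2b^2$. ∎

We return to (9). Let $A(v)=\sum_t\ell_t^v(x_t^v)$. For a node $v$ of depth $j<J$, (3) and (8) give
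$$\ell_t^v\big(x_t^{(v,Y)}\big)+\eta_{j+1}d_t^v(Y)^2\le\ell_t^{(v,Y)}\big(x_t^{(v,Y)}\big).$$
Apply Jensen's inequality to $x_t^v$, and then Lemma 5 with $Q=Q_{j+1}$. The terms $\phi_t^v(m_t^j)$ do not depend on $Y$ and cancel. We obtain
$$A(v)\le\mathbb E_{Y\sim Q_{j+1}}A((v,Y))+\operatorname{KL}(Q_{j+1}\|\pi_{j+1})/\eta_{j+1}.\tag{12}$$

Now draw a leaf $v$ from $Q_1\otimes\dots\otimes Q_J$. Let $\tilde y_t=(1-4^{-J})y_t+4^{-J}U$, with the $U$ of level $J$. This sequence starts at $x_1^v$ and has path-length at most $r$, so Lemma 3 applies to it. Moreover, $\ell_t(\tilde y_t)\le\ell_t(y_t)+2\cdot4^{-J}$, and $\phi^v_t$ is nondecreasing and $2$-Lipschitz. Hence
$$A(v)\le5r\sqrt n+4^{1-J}n+\sum_t\ell_t(y_t)+4\sum_{j=1}^J\eta_j\sum_t\big(\ell_t(y_t)-m_t^{j-1}\big)^2.\tag{13}$$
The inner sum in the last term has expectation at most $20\cdot4^{1-j}n$. This is Lemma 6 for $j\ge2$, and follows from $|\ell_t|\le1$ for $j=1$.

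At the root, $A=\sum_t\ell_t(x_t)=0$. Iterating (12) and using (13) and Lemma 6 gives
$$-\sum_t\ell_t(y_t)\le5r\sqrt n+4^{1-J}n+\sum_{j=1}^J\Big(\frac{5j2^jr^2}{\eta_j}+320\,\eta_j4^{-j}n\Big).$$
By the maximality of $J$, we have $4^{-J}\le3^{-J}<12r/\sqrt n$. Also $\sum_{j\ge1}j(2/3)^j=6$ and $\sum_{j\ge1}(3/4)^j=3$. The right side is thus at most $(5+48+180+160)r\sqrt n$, which proves (9). ∎

## F. Proof of Theorem 4

Every decision is an average of points of $\mathcal X$, so the violation is zero. Fix a comparator sequence, and write $\rho=\rho(D_T)\ge1$ and $P=P_T$. The regret never exceeds $T$, so we may assume $\rho(\rho+P)\le T$.

**(i) One block.** Consider a block of length $n$ on which the comparator has path-length $P'$. Let $r=2^i$ be the least power of two with $r\ge\max\{\rho,P'\}$. If $r>T$, the regret on the block is at most $n\le r\sqrt n$. Otherwise expert $i$ exists, and there are two cases.

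- If $r\ge\sqrt p$, its regret is at most $400r\sqrt n$ by Lemma 1.
- If $r<\sqrt p$, then $\rho<\sqrt p$ and hence $D_T\le\rho\le r$. Its regret is at most $5r\sqrt n$ by Lemma 3.

By Lemma 4, aggregation adds at most $(i+1)\sqrt n\le r\sqrt n$. As $r\le2(\rho+P')$, the regret on the block is at most $802(\rho+P')\sqrt n$.

**(ii) All blocks.** Choose $k$ with $2^k\le1+P/\rho<2^{k+1}$. Then $2^k\le\rho(\rho+P)\le T$, so learner $k$ exists. Its blocks have length at most $2T/2^k$. By (i), its regret is at most
$$802\,(2^k\rho+P)\sqrt{2T/2^k}\le3208\sqrt{T\rho(\rho+P)}.$$
By Lemma 4, the final aggregation adds at most $(k+1)\sqrt T\le2\sqrt{2^kT}\le2\sqrt{T\rho(\rho+P)}$. ∎
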